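# Frequent Hypergraph Mining beyond Edge Injectivity: The Exact Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horváth, Bringmann, and De Raedt proved that frequent subhypergraphs can be listed in incremental polynomial time if no two edges of a transaction carry the same multiset of labels. We extend this theorem to transactions in which each multiset occurs up to $k$ times. For inputs of length $n$, the first $N$ patterns are listed in time $2^{O(k)}n^{O(1)}N^{\alpha_k}$, where $\alpha_k\sim k/\log_2 k$ is explicit. Under the Strong Exponential Time Hypothesis, $\alpha_k$ is the optimal exponent for every $k$. For connected patterns we obtain a trichotomy: polynomial delay for $k=1$; incremental polynomial time but, under the same hypothesis, no polynomial delay for $k=2$; and no output-polynomial algorithm for $k\ge3$ unless P = NP.

## 1 Introduction

Pattern languages in data mining range from itemsets to trees, graphs, and hypergraphs, and the richer languages can be mined efficiently only under restrictions on the data. Horváth, Bringmann, and De Raedt [5] introduced frequent hypergraph mining and showed that it is intractable even for graphs. Their most general positive result [5, Theorem 6] gives incremental polynomial time for *edge injective* hypergraphs, in which distinct edges carry distinct multisets of labels.

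Edge injectivity is easily lost. Consider a bibliography, with a vertex for each author and an edge for each cited group of authors. If authors are labeled by their institutions, two groups from the same institutions may already violate it. We therefore allow each multiset of labels to occur on up to $k$ edges, and call $k$ the *multiplicity*.

Later positive results mostly restrict the structure of the transactions (see the survey [14]). Horváth and Ramon [7] list the frequent connected subgraphs of graphs of bounded treewidth in incremental polynomial time, and [6] does so for induced subgraphs. From [7] we take the idea that a hard matching problem can be paid for by the smaller patterns already listed. Our classes are incomparable with theirs, as they restrict neither treewidth nor rank. On the negative side, Capelli and Strozecki [3] conditionally separated polynomial delay from incremental polynomial time by padding. Mary [12] recently obtained such a separation for minimal transversals of hypergraphs of bounded rank, and determined the exponent of the output size up to a constant factor.

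Our contribution is a classification of frequent subhypergraph mining for every multiplicity (Theorem 3). For arbitrary patterns, we extend the theorem of [5] to all fixed $k$ and determine the exponent of the output size exactly. For connected patterns, we extend it to $k=2$ and show that it extends no further. The latter result also strengthens the hardness theorem [5, Theorem 2] to graphs of multiplicity three.

Section 2 collects the tools, and Section 3 states the problems and the main theorem. Section 4 proves the negative results and then the positive ones. Section 5 lists open questions.

## 2 Notions and Notations

We write $[m]=\{1,\dots,m\}$. Logarithms are binary.

**Labeled Hypergraphs.** A *hypergraph* $H$ has a finite vertex set $V_H$, a set $\mathcal E_H$ of nonempty subsets (*edges*) covering $V_H$, and a labeling $\lambda_H:V_H\to\mathbb N$. Its *rank* is the largest size of an edge. It is a *graph* if all edges have size two. For $A\subseteq\mathcal E_H$, the *subhypergraph* $H[A]$ consists of the edges in $A$ and their vertices.

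The *line graph* of $H$ has the edges of $H$ as *nodes*, with a *link* between any two that intersect. $H$ is *connected* if its line graph is. The empty hypergraph counts as connected.

**Types and Profiles.** The *type* of an edge is the multiset of its labels. The *profile* of a set of edges, or of a hypergraph, is the vector counting its edges of each type. The *multiplicity* is the largest entry of the profile. Edge injectivity thus means multiplicity at most one.

**Embeddings.** An *embedding* of $P$ into $H$ is a label-preserving injection $V_P\to V_H$ that maps each edge onto an edge. We write $P\preccurlyeq H$ if one exists. A map $f:\mathcal E_P\to\mathcal E_H$ *respects* a nonempty set $A\subseteq\mathcal E_P$ if $\bigcap_{E\in A}E$ and $\bigcap_{E\in A}f(E)$ carry the same multiset of labels.

**Lemma 1.** *A map $f:\mathcal E_P\to\mathcal E_H$ is induced by an embedding if and only if it respects every nonempty set of edges. This can be decided in polynomial time.*

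*Proof.* Give each $v\in V_P$ the signature $(\lambda_P(v),\{E:v\in E\})$, and each $u\in\bigcup_E f(E)$ the signature $(\lambda_H(u),\{E:u\in f(E)\})$. An embedding inducing $f$ is precisely a signature-preserving bijection between these two vertex sets. It exists if and only if every signature occurs equally often on both sides, which is checked by sorting.

On either side, the number of vertices with label $a$ in the intersection over $A$ is the sum of the counts of the signatures $(a,A')$ with $A'\supseteq A$. By downward induction on $A$, these sums determine the counts. □

**Canonical Forms.** A *canonical form* assigns strings to objects so that two objects receive the same string exactly if they are isomorphic. Schweitzer and Wiebking [13] compute one in time $2^{O(k)}n^{O(1)}$ for set systems of size $n$ whose points are colored with color classes of size at most $k$.

**Lemma 2.** *Hypergraphs of encoding length $n$ and multiplicity at most $k$ have a canonical form computable in time $2^{O(k)}n^{O(1)}$.*

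*Proof.* Take the edges of $H$ as points, colored by their types. For each set $A$ of the form $\{E:v\in E\}$, let $M_A$ be the multiset of labels of the vertices lying in exactly the edges of $A$. For each distinct such multiset $M$, add a point $p_M$ with a new color named after $M$.

The sets $A\cup\{p_{M_A}\}$ record all signature counts. Two hypergraphs are therefore isomorphic exactly if their colored set systems are. Apply [13] and append the names of the colors. □

**Complexity Assumptions.** The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$. Its strong form (SETH) states that for every $\delta>0$ there is a $\kappa$ such that $\kappa$-SAT cannot be solved in time $O(2^{(1-\delta)\nu})$. We use two known facts.

- *Sparsification* [2,8]. For all $\kappa$ and $\delta>0$ there is a $C$ such that every $\kappa$-CNF on $\nu$ variables can be rewritten, in time $2^{\delta\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\delta\nu}$ $\kappa$-CNFs on the same variables, in each of which every variable occurs at most $C$ times.
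- *Independent sets* [8,9]. Under ETH there is a $\gamma>0$ such that the independence number of $\nu$-vertex graphs of maximum degree three cannot be computed in time $O(2^{\gamma\nu})$.

## 3 Frequent Hypergraph Mining with Bounded Multiplicity

**The Problem ALL($k$):** *Given* a list $\mathcal D$ of hypergraphs (*transactions*) of multiplicity at most $k$ and a threshold $1\le t\le|\mathcal D|$, *list* one hypergraph from each isomorphism class that embeds into at least $t$ transactions. These are the *frequent patterns*.

**The Problem CONN($k$):** For the same input, list only the connected frequent patterns.

Both variants occur in [5]. The hardness theorem there concerns connected patterns, while the algorithm for edge injective hypergraphs solves ALL(1).

Let $n$ be the input length. An algorithm runs in *incremental time* $T(n,N)$ if, for every $N$, it prints its first $N$ patterns within this time, and also halts within it when $N$ is the total number of patterns. *Total time* refers to the latter condition alone. For polynomial $T$ these notions are *incremental polynomial* and *output-polynomial* time, respectively. *Polynomial delay* means time $n^{O(1)}$ before, between, and after the outputs. It implies total time $n^{O(1)}N$.

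Define
$$S(k,m)=\sum_{i=0}^m\binom ki,\qquad \alpha_k=\max_{1\le m\le k}\frac{\log S(k,m)}{\log(m+1)} .$$
Then $\alpha_1=1$, $\alpha_2=\log3$, $\alpha_3=2$, and $\alpha_k=(1+o(1))k/\log k$. For the last claim, $m=k$ gives the lower bound. The upper bound follows from $S(k,m)\le2^k$ when $m\ge k/\log^3k$, and from $S(k,m)\le(k+1)^m$ otherwise.

**Theorem 3 (Main Theorem).**

1. *For every $k$, ALL($k$) can be solved in incremental time $2^{O(k)}n^{O(1)}N^{\alpha_k}$, with absolute implied constants.*
2. *Under SETH, for no $k\ge2$ and $\varepsilon>0$ can ALL($k$) be solved in total time $n^{O(1)}N^{\alpha_k-\varepsilon}$.*
3. *ALL(1) and CONN(1) can be solved with polynomial delay and polynomial space.*
4. *CONN(2) can be solved in incremental polynomial time but, under SETH, not with polynomial delay.*
5. *Unless P = NP, CONN($k$) has no output-polynomial algorithm for any $k\ge3$, even on graphs.*

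The negative statements follow from Theorems 4 and 6. The positive ones are proved in Theorem 9, Proposition 11, and Theorem 13.

## 4 Frequent Subhypergraph Mining

### 4.1 Negative Results

As in [5, Theorem 2], each reduction uses threshold two and two transactions, one of which keeps the output small. The first also encodes variables in groups, a device familiar from [11].

**Theorem 4.** *Assume SETH, and let $k\ge2$ and $\varepsilon>0$. There is an $r$ such that neither ALL($k$) nor CONN($k$) can be solved in total time $n^{O(1)}N^{\alpha_k-\varepsilon}$, even for two transactions of rank at most $r$.*

*Proof.* We may assume $\eta=\varepsilon/\alpha_k<1$. Let $m$ attain the maximum defining $\alpha_k$, so that $S=S(k,m)=(m+1)^{\alpha_k}$. For an integer $b$, put $\ell=\lfloor\log(S^b/(bm+1))\rfloor$. Since $\ell\sim b\log S$, we can fix $b$ so that
$$2^\ell>bk+1\qquad\text{and}\qquad S^{b(1-\eta)}\le2^{(1-\eta/2)\ell}.\tag{1}$$
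Take $\kappa$ from SETH with $\delta=\eta/5$, and $C$ from sparsification with $\delta=\eta/4$. Let $\varphi$ be a $\kappa$-CNF without empty clauses on $\nu$ variables, each occurring at most $C$ times.

*Step 1: Encoding assignments by sets.* Split the variables into $g=\lceil\nu/\ell\rceil$ groups of size at most $\ell$. Let $U=[bg]\times[k]$, and call the sets $\{j\}\times[k]$ *rows*. Partition $U$ into $g$ *blocks* of $b$ rows, one for each group. A subset of $U$ is *thin* if it has at most $m$ elements in every row.

A block has $S^b$ thin subsets, with sizes between $0$ and $bm$. Hence at least $2^\ell$ of them have one common size $s$, and $s\ge2$ by (1). Let every $s$-subset of a block encode an assignment to its group, in such a way that every assignment is encoded by some thin subset.

A *constraint* is a triple $(W,q,\mathcal B)$, where $W$ is a union of blocks, $q\ge2$, and $\mathcal B$ is a family of *banned* $q$-subsets of $W$. We use the following constraints.

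- For each block $W$, all its $(s+1)$-subsets are banned.
- For each clause, let $W$ be the union of the $h\le\kappa$ blocks whose groups meet the clause, and let $q=hs$. A union of one $s$-subset from each of these blocks is banned if the assignment it encodes falsifies the clause.

Call $X\subseteq U$ *free* if it contains no banned set. A free set of size $gs$ has exactly $s$ elements in every block and encodes a satisfying assignment. Conversely, a thin encoding of a satisfying assignment is free. Thus $\varphi$ is satisfiable if and only if there is a thin free set of size $gs$.

*Step 2: Encoding constraints by intersections.* We build a hypergraph $G$ with edges $E_u$, $u\in U$. Rows and constraints serve as distinct labels. Each $E_u$ receives a private vertex labeled by the row of $u$.

Let $c=(W,q,\mathcal B)$ be a constraint and $M=2^{|W|}$. For each nonempty $T\subseteq W$ with $|T|\le q$, add $z(T)$ vertices with label $c$ that lie in exactly the edges $E_u$, $u\in T$. For $|T|=q$, put $z(T)=1$ if $T\in\mathcal B$ and $z(T)=0$ otherwise. For $|T|<q$, put
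$$z(T)=M^{q-|T|}-\sum_{T\subsetneq T'\subseteq W,\ |T'|\le q}z(T').$$
The sum has fewer than $M$ terms, so downward induction gives $0\le z(T)\le M^{q-|T|}$. For every nonempty $T\subseteq U$, the number of vertices with label $c$ in $\bigcap_{u\in T}E_u$ is now
$$\begin{cases}M^{q-|T|}&\text{if }T\subseteq W\text{ and }|T|<q,\\ 1&\text{if }T\in\mathcal B,\\ 0&\text{otherwise.}\end{cases}\tag{2}$$

As $q\ge2$ and $W$ is a union of rows, two edges have the same type exactly if they belong to the same row. So $G$ has multiplicity $k$. Each block takes part in at most $1+C\ell$ constraints, each with $|W|\le\kappa bk$. The rank is therefore bounded in terms of $k$ and $\varepsilon$, and $G$ can be built in polynomial time.

Build $G^\circ$ in the same way, with the same labels, but with every family $\mathcal B$ replaced by the empty family. Identify edges with their indices, and let $P=G^\circ[[bg]\times[m]]$. The instance is $\mathcal D=(G,P)$ with $t=2$.

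*Step 3: The frequent patterns.* By (2), the multiset of labels of an intersection in $G^\circ$ depends only on $|T|$ and on the rows that $T$ meets. By Lemma 1, subhypergraphs of $G^\circ$ with equal profiles are isomorphic. The number of frequent patterns thus satisfies
$$N\le(m+1)^{bg}.\tag{3}$$

If $X$ is free, then $G[X]$ is isomorphic to $G^\circ[X]$, again by (2) and Lemma 1. If $X$ is also thin, it follows that $G[X]\preccurlyeq P$.

Conversely, let $G[X]\preccurlyeq P$. Comparing profiles shows that $X$ is thin. A set banned by $c=(W,q,\mathcal B)$ and contained in $X$ would give a vertex with label $c$ in $q$ edges, and $P$ has no such vertex. So $X$ is free.

Hence $\varphi$ is satisfiable if and only if some frequent pattern has $gs$ edges.

*Step 4: Running time.* By (1) and (3),
$$N^{\alpha_k-\varepsilon}\le S^{bg(1-\eta)}\le2^{(1-\eta/2)\ell g}=O\big(2^{(1-\eta/2)\nu}\big).$$
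An algorithm for ALL($k$) as in the statement, applied to each formula produced by sparsification, would solve $\kappa$-SAT in time $2^{(1-\eta/4)\nu}\nu^{O(1)}$. This contradicts the choice of $\kappa$.

For CONN($k$), add to both transactions a vertex with the same new label and put it into all edges, as in [5]. This preserves the multiplicity and makes every subhypergraph connected. The old and new frequent patterns correspond bijectively, with equal numbers of edges. □

The exponent must have order $k/\log k$ already for graphs, and under the weaker hypothesis.

**Proposition 5.** *Under ETH there is a $c>0$ such that, for every $k\ge3$, ALL($k$) on graphs cannot be solved in total time $n^{O(1)}N^{ck/\log k}$.*

*Proof.* Let $\Gamma$ be a $\nu$-vertex graph of maximum degree three, and let $h=\lfloor k/3\rfloor$. Obtain $G$ by subdividing every edge once and attaching leaves until every original vertex has degree three. Label the new vertices $0$. Label the original ones from $[\lceil\nu/h\rceil]$, using each label at most $h$ times. Let $P$ be the disjoint union of copies of the $\nu$ three-edge stars of $G$ centered at the original vertices. Both graphs have multiplicity at most $k$.

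Two such stars are disjoint in $G$ exactly if their centers are nonadjacent in $\Gamma$. The independence number of $\Gamma$ is thus the largest number of degree-three vertices in a common subgraph of $G$ and $P$.

A subgraph of $P$ is determined, up to isomorphism, by the numbers of its stars with one, two, and three edges for each center label. Hence $N\le(h+1)^{3\lceil\nu/h\rceil}$. With $\gamma$ as in Section 2, total time $n^{O(1)}N^\beta$ therefore forces $\beta\ge\gamma h/(3\log(h+1))=\Omega(k/\log k)$. □

In particular, under ETH, output-polynomial time is lost as soon as the permitted multiplicity tends to infinity with $n$, however slowly. For connected patterns it is lost at multiplicity three.

**Theorem 6.** *Unless P = NP, CONN(3) has no output-polynomial algorithm, even for two graphs of which one is an edge injective path.*

*Proof.* We reduce from 3-colorability of a graph $\Gamma$ on $[\nu]$ without isolated vertices. For $j\in[\nu]$, form a word $w_j$ by writing the three letters $(j,e,1),\,e,\,(j,e,2)$ for each edge $e$ at $j$. With new letters $s_0,\dots,s_\nu$, let $P$ be the path whose labels spell $s_0w_1s_1\cdots w_\nu s_\nu$. Every edge of $P$ contains a vertex with a label $(j,e,1)$ or $(j,e,2)$. This label occurs once, and its two neighbors have different labels. So $P$ is edge injective.

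The graph $G$ has three vertices $a^1,a^2,a^3$ with label $a$ for every letter $a$, except that $s_j^1=s_j^2=s_j^3$ for each $j$. Its edges are the pairs $\{a^i,b^i\}$ for consecutive letters $a,b$ of the word and $i\in[3]$. It has multiplicity three.

A map from $P$ to $G$ that preserves labels and edges uses one superscript $\chi(j)$ throughout $w_j$, and every $\chi:[\nu]\to[3]$ gives such a map. The only repeated labels in $P$ are the edges $e=\{j,j'\}$ of $\Gamma$, which occur once in $w_j$ and once in $w_{j'}$. The map is therefore injective exactly if $\chi$ is a proper coloring.

So $P$ is frequent for $\mathcal D=(G,P)$ and $t=2$ if and only if $\Gamma$ is 3-colorable. All frequent connected patterns are subpaths of $P$, so the output has polynomial size. □

### 4.2 A Naïve Algorithm

An edge can be attached to a pattern in exponentially many ways [5], and the preceding proof shows that matching is NP-hard for $k=3$. Algorithm 1 avoids both operations by searching over profiles.

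Number the types occurring in $\mathcal D$ as $1,\dots,d$. Call a vector in $\{0,\dots,k\}^d$ *frequent* if it is the profile of a frequent pattern. Deleting edges preserves frequency, so the frequent vectors form a *downset*, that is, a set closed under decreasing coordinates.

**Algorithm 1.** Mining by Profiles

```
Require: an instance (D, t) of ALL(k)
Ensure:  every frequent pattern is printed exactly once
1: x := (0,...,0); print the empty hypergraph
2: for j := d downto 1 do
3:    y := (x_1,...,x_{j-1}, x_j + 1, 0,...,0)
4:    compute the canonical form of every subhypergraph with
      profile y of every transaction
5:    if some form arises from at least t transactions then
6:       print one hypergraph for each such form
7:       x := y; restart at line 2
8: halt
```

**Lemma 7.** *Algorithm 1 visits all frequent vectors in lexicographic order and prints each frequent pattern once.*

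*Proof.* Lines 4–6 find exactly the frequent patterns with profile $y$. Suppose $x$ has a lexicographic successor $z$ among the frequent vectors, and let $j$ be the first coordinate in which they differ. The vector $y$ formed for this $j$ satisfies $y\le z$ coordinatewise, so it is frequent. It comes after $x$, so $y=z$.

The loop tests vectors after $x$ in increasing lexicographic order, and hence selects $z$. If $x$ has no successor, all tests fail and the algorithm halts. □

### 4.3 Tractable Cases

**Arbitrary Patterns.** A transaction has at most
$$w(x)=\prod_{j=1}^d\binom k{x_j}$$
subhypergraphs with profile $x$. We bound the sum of these weights over a downset. An inequality of this kind, with weight $2^{|\{j:x_j>0\}|}$ and exponent $\log3$, is known in approximation theory [4].

**Lemma 8.** *Every downset $\Lambda\subseteq\{0,\dots,k\}^d$ satisfies $\sum_{x\in\Lambda}w(x)\le|\Lambda|^{\alpha_k}$.*

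*Proof.* Write $\alpha=\alpha_k\ge1$ and use induction on $d$, the case $d=0$ being trivial. The slices $\Lambda_i=\{x':(x',i)\in\Lambda\}$ are downsets. Their sizes satisfy $a_0\ge\dots\ge a_k\ge a_{k+1}=0$. On $\mathbb R^{k+1}$ consider the norm
$$\|v\|=\Big(\sum_{i=0}^k\binom ki|v_i|^\alpha\Big)^{1/\alpha}.$$
By induction, $\sum_{x\in\Lambda}w(x)\le\|a\|^\alpha$ for $a=(a_0,\dots,a_k)$.

Let $u_m$ have ones in positions $0,\dots,m$ and zeros elsewhere. By the definition of $\alpha$, we have $\|u_m\|=S(k,m)^{1/\alpha}\le m+1$, and this also holds for $m=0$. Since $a=\sum_m(a_m-a_{m+1})u_m$ with nonnegative coefficients, the triangle inequality gives
$$\|a\|\le\sum_{m=0}^k(a_m-a_{m+1})(m+1)=\sum_{i=0}^ka_i=|\Lambda|.\qquad\square$$

**Theorem 9.** *Algorithm 1 solves ALL($k$) in incremental time $2^{O(k)}n^{O(1)}N^{\alpha_k}$.*

*Proof.* Call the execution of the loop for one value of $x$ a *round*. It tests at most $d\le n$ vectors $y$. Each has $w(y)\le k\,w(x)$, because $\binom k{i+1}\le k\binom ki$ and all factors of $w(x)$ are at least one. With Lemma 2 and a trie for the canonical forms, the round takes time $2^{O(k)}n^{O(1)}w(x)$.

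At any moment, let $\Lambda$ be the set of vectors whose round has begun. By Lemma 7, it is a lexicographic initial segment of the frequent vectors. The lexicographic order extends the coordinatewise order, so $\Lambda$ is a downset. At least one pattern has already been printed for each of its members.

While at most $N$ patterns have been printed, we thus have $|\Lambda|\le N$, and Lemma 8 bounds the elapsed time as claimed. □

**Connected Patterns.** Profiles of connected patterns need not form a downset, so another argument is required. Let the *core* $K(P)$ consist of the edges of $P$ that, as nodes of the line graph, lie in a triangle or have degree at least three. We show that for multiplicity two only the core needs exhaustive search, and that a large core forces many connected subpatterns.

**Lemma 10.** *For $P$ and $H$ of multiplicity at most two, $P\preccurlyeq H$ can be decided in time $2^{|K(P)|}$ times a polynomial. For graphs it can be decided in polynomial time.*

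*Proof.* Each edge of $P$ has at most two images of the right type. Respecting a pair of edges is a condition on two such binary choices. The type-preserving maps that respect all pairs are therefore described by a 2-CNF.

Try all type-preserving maps on $K(P)$. For each, test by Lemma 1 whether it is induced by an embedding of $P[K(P)]$, and by 2-SAT whether it extends to a type-preserving map $f$ on $\mathcal E_P$ respecting all pairs. If $P\preccurlyeq H$, some map passes both tests.

Conversely, suppose both tests succeed, and let $|A|\ge3$. If $A$ contains two disjoint edges, their images are disjoint, so both intersections over $A$ are empty. Otherwise $A$ is a clique of the line graph and lies in $K(P)$. In both cases $f$ respects $A$, and Lemma 1 applies.

For graphs, the 2-CNF alone suffices. A type-preserving map $f$ that respects all pairs is injective. Three or more pairwise intersecting edges form a star or a triangle. In a star, all pairwise intersections have the same label. In a triangle they do not, as otherwise its three edges would have the same type. So $f$ maps triangles to triangles and stars to stars with the same center label, and hence respects all sets. □

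**Proposition 11.** *For hypergraphs of multiplicity at most one, and for graphs of multiplicity at most two, both mining problems can be solved with polynomial delay and polynomial space.*

*Proof.* By Lemmas 1 and 10, frequency can be tested in polynomial time. For a frequent pattern $P$, we can also produce polynomially many candidates that include all its frequent one-edge extensions. For graphs, add an edge in all possible ways, using labels from $\mathcal D$, and discard results of multiplicity greater than two. For multiplicity one, $P$ has at most one copy in each transaction, and we add one edge of that transaction to the copy.

Now apply reverse search [1]. The parent of a nonempty pattern is the pattern with least canonical form obtained by deleting one edge. For CONN, only connected results are eligible. Deleting a leaf of a spanning tree of the line graph, or the only edge, gives one.

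The frequent patterns then form a tree of depth at most $n$, rooted at the empty pattern. The children of a pattern can be computed without duplicates in polynomial time by Lemma 2. Depth-first traversal gives the result. □

The next proof uses an exchange argument of the kind common in work on spanning trees with many leaves (cf. [10]).

**Lemma 12.** *Let $P$ be connected and of multiplicity at most two, with $\sigma$ connected subhypergraphs up to isomorphism. Then $2^{|K(P)|}\le\sigma^{28}$.*

*Proof.* We may assume that the line graph $L$ has at least three nodes. Let $T$ be a spanning tree of $L$ with the maximum number $\ell$ of leaves. Let $X$ be the set of nodes whose degree in $T$ is not two. The sum of $\deg_T(v)-2$ over the non-leaves is $\ell-2$. Hence $|X|\le2\ell$ and $\sum_{v\in X}\deg_T(v)\le4\ell$. Measuring distances in $T$, at most $2\ell+3\cdot4\ell=14\ell$ nodes are within distance three of $X$.

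We claim that all links at a node $u$ of distance at least three from $X$ belong to $T$. Suppose $uv$ does not, and let $u,u',u''$ be the first nodes of the tree path from $u$ to $v$. All three have degree two in $T$. Replace $u'u''$ by $uv$. If $u''=v$, then $u'$ becomes a leaf and no leaf is lost. Otherwise $u'$ and $u''$ become leaves, and only $v$ can cease to be one. Both cases contradict the choice of $T$.

A node at distance at least four from $X$ thus has exactly two neighbors in $L$. The claim applies to these neighbors too, so they are not adjacent. The node is therefore outside the core, and $|K(P)|\le14\ell$.

The leaves of $T$ have at least $\ell/2$ different types. Choose one leaf of each. Deleting any subset of the chosen leaves gives a connected subhypergraph, and different subsets give different profiles. Hence $\sigma\ge2^{\ell/2}$. □

**Theorem 13.** *CONN(2) can be solved in incremental polynomial time.*

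*Proof.* First print the frequent patterns with at most one edge. Let $\mathcal F$ be the set printed so far, and let $y=|\mathcal F|+1$. It suffices to find a further pattern, or to establish that none exists, in time polynomial in $n$ and $y$.

*A smallest missing pattern.* Suppose $P$ is a missing frequent connected pattern with the fewest edges. Its proper connected subhypergraphs all belong to $\mathcal F$ up to isomorphism. By Lemma 12, $2^{|K(P)|}\le y^{28}$.

Choose an edge $E$ whose deletion leaves a connected hypergraph $P'$, which we identify with its copy in $\mathcal F$. Let $A\ne\emptyset$ be the set of edges of $P'$ that meet $E$. Every subset of $A$ forms a connected hypergraph together with $E$, and $A$ has at least $|A|/2$ types. Hence $2^{|A|}\le y^2$.

For any $E'\in A$, the edges $(A\setminus\{E'\})\cup\{E\}$ form a member of $\mathcal F$. So the profile of $A$ arises from the profile of a member of $\mathcal F$ by subtracting one unit vector and adding one. Finally, fix an embedding of $P$ into a transaction $H$, with edge map $f$.

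*Generating candidates.* Enumerate all possibilities for the tuple $(P',A,H,f|_A,f(E))$ that are consistent with these facts. There are at most

- $y$ choices for $P'$;
- $yn^2$ choices for the profile of $A$, and then $2^{|A|}\le y^2$ for $A$ itself;
- $n$ choices for $H$, then $2^{|A|}\le y^2$ type-preserving maps $f|_A$, and $n$ choices for $f(E)$.

For each tuple, add an edge to $P'$ as follows. For every vertex $u\in f(E)$, let $A_u=\{E'\in A:u\in f(E')\}$. If $A_u$ is empty, create a new vertex with the label of $u$. Otherwise select a vertex of $P'$, not selected before, that has this label and lies in exactly the edges of $A_u$. Discard the tuple if there is none. The created and selected vertices form the new edge.

For the correct tuple, the pairs $(\lambda_H(u),A_u)$ are exactly the labels and the sets of incident edges in $P'$ of the vertices of $E$, because no edge of $P'$ outside $A$ meets $E$. Vertices of $P'$ with the same label and the same incident edges can be permuted arbitrarily by automorphisms. The resulting candidate is therefore isomorphic to $P$.

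*Testing candidates.* Keep the candidates $Q$ that are connected, have multiplicity at most two, and satisfy $2^{|K(Q)|}\le y^{28}$. By Lemmas 2 and 10, each can be tested for membership in $\mathcal F$ and for frequency in time polynomial in $n$ and $y$. Print the first one that is new and frequent.

If any pattern is missing, the candidate isomorphic to $P$ passes all tests. So if no candidate passes, $\mathcal F$ is complete. □

This completes the proof of Theorem 3.

## 5 Conclusion and Further Research

Edge injectivity is the first level of a hierarchy of tractable mining problems. Every fixed multiplicity $k$ admits incremental polynomial time for arbitrary patterns, and under SETH the best exponent of the output size is exactly $\alpha_k$. For connected patterns, unless P = NP, the last tractable level is $k=2$. Three questions remain open.

(i) What is the optimal exponent for CONN(2)? Theorem 4 gives the conditional lower bound $\log3$, and we have not optimized the upper bound.

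(ii) What is the largest $k$ for which ALL($k$) on graphs admits polynomial delay? It is at least two by Proposition 11, and finite under ETH by Proposition 5.

(iii) Can the exponent $\alpha_k$ be attained in polynomial space for $k\ge2$?
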